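# A Short Proof of Generalization Bounds for Semi-supervised Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the generalization bound of Ledent, Soo and Hieu for matrix completion with side information estimated from $M$ unlabeled samples and a predictor fitted on $N$ labeled samples. We give a proof in two steps. A counting argument shows that the estimated side information has few long rows. Once these are discarded, a single Rademacher complexity calculation gives a bound which holds for all sample sizes, needs no control of the largest sampling probability, and decays like $1/M$ in the unlabeled data. It implies the original inequality, with the original constants, whenever the range $\mathcal B$ of the loss, its Lipschitz constant $\ell$ and the rank parameter $r$ satisfy $\mathcal B\le 40\ell\sqrt r$. It also implies it for every $\mathcal B$ above explicit sample size thresholds. Some such condition is necessary: we show that the inequality as originally printed is false without one.

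## 1 Introduction

*Inductive matrix completion* (IMC) predicts the entries of an $m\times n$ matrix by $X\underline MY^\top$, where $X$ and $Y$ are side information matrices with $d$ columns and the core matrix $\underline M$ is learned from labeled entries. In recommender systems, unlabeled interactions are far more plentiful than ratings. Ledent, Soo and Hieu (2026), henceforth LSH, therefore build $X$ and $Y$ from the singular vectors of the empirical distribution of the unlabeled interactions. Their main theorem bounds the generalization gap, uniformly over the predictors, by $\widetilde O\big(\sqrt{(m+n)r/M}+\sqrt{dr/N}\big)$ plus a mixed term.

The difficulty is that IMC bounds need the rows of $X$ and $Y$ to be short, which is only assumed for their population versions $X^*$ and $Y^*$. LSH align the two pairs by rotations and transfer each predictor to $X^*,Y^*$. They then apply an IMC bound and transfer the predictor back. Each transfer needs its own error analysis. We avoid both by working with $X$ and $Y$ throughout. Our contributions are the following.

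- We prove a uniform bound (Theorem 1) using only two probabilistic tools: the matrix Bernstein inequality and the textbook Rademacher bound. We use no alignment, no transfer of predictors and no existing matrix completion result.
- We deduce the inequality of LSH with its constants unchanged (Corollary 1). We do not need their bound on the largest sampling probability, whose removal they left open.
- Corollary 1 contains a side condition which is missing from their statement. We show that it cannot be omitted, and that the constant $40$ in it cannot be raised to order $\log^3 d$ (Proposition 1).

## 2 Related Works

**Inductive matrix completion.** For fixed side information with short rows, Ledent et al. (2021) bound the Rademacher complexity through nuclear norm duality and the matrix Bernstein inequality. Foygel and Srebro (2011) did the same without side information. The calculation in Appendix B is theirs, applied to a truncated loss. Yang and Ma (2026) study inexact side information for a nonconvex algorithm under uniform sampling. For the semi-supervised bound we know of no argument other than that of LSH, with which we share the concentration estimate (3).

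**Truncation.** Foygel et al. (2011) analyze the weighted trace norm by removing a set of entries of small probability before applying the Bernstein inequality. We borrow this device. Our first counterexample is in the spirit of their examples of predictors which memorize the sample.

**Spectral clustering.** Rohe, Chatterjee and Yu (2011) and Lei and Rinaldo (2015) bound the number of misclustered vertices by the squared Frobenius error of the empirical eigenvectors. We count long rows in the same way. The subspace estimate (4) is a folklore form of Wedin's theorem. Our observation is that this count, combined with truncation, can replace the whole transfer argument.

## 3 Main Results

### 3.1 Learning Setting and Assumptions

We write $\|\cdot\|$, $\|\cdot\|_{\mathrm{Fr}}$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Let $P\in\mathbb R^{m\times n}$ be a probability mass function on $[m]\times[n]$, with row marginals $p_i$ and column marginals $q_j$. The learner receives two independent samples:

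- $M$ i.i.d. unlabeled entries drawn from $P$;
- $N$ i.i.d. labeled pairs $(\xi_o,\widetilde G_o)$, where $\xi_o\sim P$ and the label has an arbitrary conditional law.

Given a loss $\mathrm l$, the population and empirical risks of $Z\in\mathbb R^{m\times n}$ are
$$\mathrm l(Z)=\mathbb E\,\mathrm l(\xi,\widetilde G,Z_\xi),\qquad \widehat{\mathrm l}(Z)=\frac1N\sum_{o=1}^N\mathrm l(\xi_o,\widetilde G_o,Z_{\xi_o}).$$

**Assumption 1 (Loss).** The loss takes values in $[0,\mathcal B]$ and is $\ell$-Lipschitz in its last argument.

**Assumption 2 (Low rank).** $P$ has rank $d$, with singular value decomposition $U^*\Sigma^*V^{*\top}$. We set $\Delta_*=\sigma_d(P)$ and $\kappa_*=\|P\|/\Delta_*$.

**Assumption 3 (Marginals).** For all $i,j$, we have $p_i\le\kappa_1/m$ and $q_j\le\kappa_1/n$. In particular, $\kappa_1\ge1$.

Let $\mathbf x^*$ and $\mathbf y^*$ be the largest row norms of $X^*=\sqrt{m/d}\,U^*$ and $Y^*=\sqrt{n/d}\,V^*$. Both are at least $1$, because the squared row norms average to $1$.

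The bound of LSH involves three more parameters. These are $\mathcal P^*=\max\big(\sqrt{n/m}\,\mathbf x^*,\sqrt{m/n}\,\mathbf y^*\big)$, $\Gamma=mn\max_{i,j}P_{i,j}$, and a number $\kappa_2$ such that
$$\|X^*\|\le\mathbf x^*\sqrt{\kappa_2m/d},\qquad\|Y^*\|\le\mathbf y^*\sqrt{\kappa_2n/d}.$$

### 3.2 Model

Let $\mathcal H\in\mathbb R^{m\times n}$ be the empirical distribution of the unlabeled entries. Let $U$ and $V$ hold its top $d$ left and right singular vectors, with ties broken arbitrarily. Set $X=\sqrt{m/d}\,U$ and $Y=\sqrt{n/d}\,V$. For a radius $\mathcal M>0$, put $r=\mathcal M^2/d^2$ and
$$\mathcal F=\{X\underline MY^\top:\|\underline M\|_*\le\mathcal M\},\qquad \mathrm{GAP}=\sup_{Z\in\mathcal F}\big[\mathrm l(Z)-\widehat{\mathrm l}(Z)\big].$$

**Remark.** We have corrected two misprints in LSH, in each case following their own proofs. Their theorem has $\|\underline M\|$ in place of $\|\underline M\|_*$, and their condition on $\|Y^*\|$ has $\mathbf x^*$ in place of $\mathbf y^*$.

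### 3.3 Main Results

Fix $\delta\in(0,1)$. In addition to the above, LSH assume that a Bayes predictor has the form $X^*\underline M^*Y^{*\top}$ with $\|\underline M^*\|_*\le\mathcal M$, and that
$$M\ge M_0:=470\log\big(4(m+n)/\delta\big)\,\kappa_*^2\mathcal P^{*2}(m+n).$$
Their Theorem 1 asserts that, with probability greater than $1-\delta$,
$$
\begin{aligned}
\mathrm{GAP}\le{}&\frac{2\mathcal B\log(6/\delta)}{\sqrt N}+16\ell\mathcal P^{*2}\sqrt{\kappa_1\kappa_2}\,\log(2de)\sqrt{\frac{dr}N}\\
&+75\mathcal P^*\ell\kappa_*\kappa_1\log\Big(\frac{12(m+n)}\delta\Big)\sqrt{\frac{(m+n)r}M}\\
&+25\mathcal P^*\ell\kappa_*\log\Big(\frac{12(m+n)}\delta\Big)\sqrt{\frac{(m+n)\Gamma r}{MN}}.
\end{aligned}\tag{1}
$$

We first state the bound which our argument gives directly. Throughout, we use the abbreviations
$$\rho=\max(\mathbf x^*,\mathbf y^*),\qquad\lambda=\log(2d),\qquad L=\log\frac{2(m+n)}\delta,\qquad\mu=\frac{24\kappa_1^2\kappa_*^2(m+n)L}M.$$

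**Theorem 1.** *Under Assumptions 1–3, for all $M,N\ge1$, with probability greater than $1-\delta$,*
$$\mathrm{GAP}\le\mathcal B\sqrt{\frac{\log(2/\delta)}{2N}}+6\ell\rho\sqrt{\frac{\kappa_1dr\lambda}N}+\frac{3\ell\,\mathbf x^*\mathbf y^*d\sqrt r\,\lambda}N+\mathcal B\mu.\tag{2}$$

**Corollary 1 (the theorem of LSH, corrected).** *Under Assumptions 1–3, inequality (1) holds with probability greater than $1-\delta$, even without its last term, in each of the following cases:*

*(a) $\mathcal B\le40\ell\sqrt r$, with $M$ and $N$ arbitrary;*

*(b) $\mathcal B$ is arbitrary, $N\ge\mathbf x^*\mathbf y^*d$ and $M\ge\mathcal B^2\kappa_1^2\kappa_*^2(m+n)/(9\ell^2r)$.*

The parameter $r$ plays the role of a rank, so (a) is a mild normalization. For the absolute and squared losses with ratings and predictions clipped to $[1,5]$, the ratio $\mathcal B/\ell$ is $4$ and $2$ respectively. Moreover, a Lipschitz constant can always be increased. Hence **(1) holds for every loss and all sample sizes once $\ell$ is replaced by $\max\big(\ell,\mathcal B/(40\sqrt r)\big)$.** If $r\ge1$ and the loss, incoherence and conditioning parameters are treated as constants, we obtain the rate $\widetilde O\big(\sqrt{(m+n)r/M}+\sqrt{dr/N}\big)$ of LSH with no condition on $\Gamma$.

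We do not prove (1) without a side condition, because that statement is false.

**Proposition 1.** *Let $\delta=1/2$. There are two sequences of instances which satisfy all the hypotheses of LSH and along which (1) fails with probability tending to one.*

*(i) In the first, $\mathcal B/(\ell\sqrt r)\sim2\log^3d$, and $M$ can be taken arbitrarily large.*

*(ii) In the second, $N=d^{10/9}$ and $\mathbf x^*\mathbf y^*\to1$. The failure persists if the third term of (2) is added to (1).*

Thus condition (a) is sharp up to logarithmic factors, and neither threshold in (b) can be deleted. Proposition 1 is not used in the proofs of Theorem 1 and Corollary 1.

## 4 Conclusion

To generalize with estimated side information, it is enough that most of its rows are short, and this follows from counting. The argument removes the dependence on the largest sampling probability and gives a $1/M$ rate in the unlabeled data. Like (1), our bound concerns the generalization gap. We make no claim of a $1/M$ rate for the approximation error of the class $\mathcal F$.

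## References

- Foygel, R.; Salakhutdinov, R.; Shamir, O.; and Srebro, N. 2011. Learning with the weighted trace-norm under arbitrary sampling distributions. *NeurIPS*. arXiv:1106.4251.
- Foygel, R.; and Srebro, N. 2011. Concentration-based guarantees for low-rank matrix reconstruction. *COLT*. arXiv:1102.3923.
- Ledent, A.; Alves, R.; Lei, Y.; and Kloft, M. 2021. Fine-grained generalization analysis of inductive matrix completion. *NeurIPS*.
- Ledent, A.; Soo, M. C.; and Hieu, N. M. 2026. Generalization bounds for semi-supervised matrix completion with distributional side information. *AAAI*. arXiv:2511.13049.
- Lei, J.; and Rinaldo, A. 2015. Consistency of spectral clustering in stochastic block models. *Annals of Statistics* 43(1).
- Mohri, M.; Rostamizadeh, A.; and Talwalkar, A. 2018. *Foundations of Machine Learning*, 2nd edition. MIT Press.
- Rohe, K.; Chatterjee, S.; and Yu, B. 2011. Spectral clustering and the high-dimensional stochastic blockmodel. *Annals of Statistics* 39(4).
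- Tropp, J. A. 2015. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8(1–2).
- Yang, Y.; and Ma, C. 2026. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.

## A Bounding the Mass of the Long Rows

The two classic results used below, Propositions 2 and 3, are stated in Appendix D. Write $x_i,y_j\in\mathbb R^d$ for the rows of $X$ and $Y$. Call an entry $(i,j)$ *good* if $\|x_i\|\le2\mathbf x^*$ and $\|y_j\|\le2\mathbf y^*$, and *bad* otherwise.

**Lemma 1.** *With probability greater than $1-\delta/2$ over the unlabeled sample, the bad entries have $P$-mass at most $\mu$.*

*Proof.* We may assume $\mu<1$. Put $v=\kappa_1/\min(m,n)$ and $t=\sqrt{3vL/M}$. Then $t^2/v^2\le\mu/8$, so $t<v/2$.

The matrix $\mathcal H-P$ is the average of $M$ independent copies of $S=e_ie_j^\top-P$, where $(i,j)\sim P$. We have $\mathbb ES=0$, $\|S\|\le2$ and
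$$\mathbb ESS^\top=\operatorname{diag}(p)-PP^\top\preceq vI,\qquad\mathbb ES^\top S=\operatorname{diag}(q)-P^\top P\preceq vI.$$
By Proposition 2,
$$\mathbb P(\|\mathcal H-P\|\ge t)\le(m+n)\exp\Big(\frac{-3vL}{2v+4t/3}\Big)<(m+n)e^{-L}=\frac\delta2.\tag{3}$$

Suppose that $\|\mathcal H-P\|\le t$. Since $P$ has rank $d$, we have $\|(I-UU^\top)\mathcal H\|=\sigma_{d+1}(\mathcal H)\le t$, and hence $\|(I-UU^\top)P\|\le2t$. As $U^*=PV^*(\Sigma^*)^{-1}$, it follows that
$$\|(I-UU^\top)U^*\|\le2t/\Delta_*.\tag{4}$$

Now write $X=X^*(U^{*\top}U)+D$, where $D=(I-U^*U^{*\top})X$. By Pythagoras' theorem and (4),
$$\|D\|_{\mathrm{Fr}}^2=\frac md\big(d-\|U^{*\top}U\|_{\mathrm{Fr}}^2\big)=\frac md\|(I-UU^\top)U^*\|_{\mathrm{Fr}}^2\le\frac{4mt^2}{\Delta_*^2}.$$
The rows of $X^*(U^{*\top}U)$ have norm at most $\mathbf x^*$. So if $\|x_i\|>2\mathbf x^*$, then row $i$ of $D$ has norm greater than $\mathbf x^*\ge1$. There are at most $4mt^2/\Delta_*^2$ such rows, and each has mass at most $\kappa_1/m$.

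The same argument applies to $Y$. Since $\|P\|\ge\mathbf 1^\top P\mathbf 1/\sqrt{mn}=1/\sqrt{mn}$, the bad entries have mass at most
$$\frac{8\kappa_1t^2}{\Delta_*^2}\le8\kappa_1\kappa_*^2\,mn\,t^2=\frac{24\kappa_1^2\kappa_*^2\max(m,n)L}M\le\mu.\qquad\square$$

## B Proof of the Main Results

*Proof of Theorem 1.* Condition on an unlabeled sample for which the conclusion of Lemma 1 holds. Then $X$, $Y$ and the indicator $\chi$ of the good entries are fixed, and the labeled sample is still i.i.d.

Multiplying the loss by $\chi(\xi)$ lowers each population risk by at most $\mathcal B\mu$ and increases no empirical risk. We apply Proposition 3, with failure probability $\delta/2$, to this truncated loss and the functions $\xi\mapsto\chi(\xi)Z_\xi$ for $Z\in\mathcal F$. Since $Z_{i,j}=\langle\underline M,x_iy_j^\top\rangle$ and the spectral norm is dual to the nuclear norm, we obtain
$$\mathrm{GAP}\le\mathcal B\mu+\mathcal B\sqrt{\frac{\log(2/\delta)}{2N}}+2\ell\mathcal M\;\mathbb E\Big\|\frac1N\sum_{o=1}^NS_o\Big\|.\tag{5}$$
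Here the $S_o$ are independent copies of $S=\varepsilon\,\chi(i,j)\,x_iy_j^\top$, where $(i,j)\sim P$ and $\varepsilon$ is an independent uniform sign.

By the definition of $\chi$, we have $\|S\|\le4\mathbf x^*\mathbf y^*$ and
$$\mathbb ESS^\top\preceq4\rho^2\sum_ip_ix_ix_i^\top\preceq\frac{4\rho^2\kappa_1}mX^\top X=\frac{4\rho^2\kappa_1}dI.$$
The same bound holds for $\mathbb ES^\top S$. By Proposition 2,
$$\mathbb E\Big\|\frac1N\sum_{o=1}^NS_o\Big\|\le\sqrt{\frac{8\rho^2\kappa_1\lambda}{dN}}+\frac{4\mathbf x^*\mathbf y^*\lambda}{3N}.$$
Substituting this and $\mathcal M=d\sqrt r$ into (5) gives (2). The total failure probability is less than $\delta$. $\square$

*Proof of Corollary 1.* Only a comparison of constants remains. The first term of (2) is at most the first term of (1). Let $\tau$ be the third term of (2), and put
$$w=\ell\rho\sqrt{\kappa_1dr/N},\qquad u=\ell\kappa_1\kappa_*\sqrt{(m+n)r/M}.$$
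The last three terms of (2) are then $6\sqrt\lambda\,w+\tau+\mathcal B\mu$.

Since $\|X^*\|=\sqrt{m/d}$ and $\|Y^*\|=\sqrt{n/d}$, we have $\sqrt{\kappa_2}\ge1/\min(\mathbf x^*,\mathbf y^*)$. Also $\mathcal P^{*2}\ge\mathbf x^*\mathbf y^*\ge1$, so $\mathcal P^{*2}\sqrt{\kappa_2}\ge\rho$. The second and third terms of (1) are therefore at least
$$16(1+\lambda)w\qquad\text{and}\qquad75(L+\log6)u.$$

(a) We always have $\mathrm{GAP}\le\mathcal B$. So any term $z$ of (2) may be replaced by $\min(\mathcal B,z)$, and hence by $\sqrt{\mathcal Bz}$. We do this for the last two terms. Using $\mathcal B\le40\ell\sqrt r$ and the AM–GM inequality,
$$6\sqrt\lambda\,w+\sqrt{\mathcal B\tau}\le(6+\sqrt{120})\sqrt\lambda\,w\le16(1+\lambda)w,$$
$$\mathcal B\sqrt\mu\le40\sqrt{24L}\,u\le150\sqrt{L\log6}\;u\le75(L+\log6)u.$$

(b) The condition on $N$ gives $\tau\le3\lambda w$, and $6\sqrt\lambda+3\lambda\le16(1+\lambda)$. The condition on $M$ gives $\mathcal B\mu\le72Lu$. $\square$

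## C Necessity of the Side Condition

*Proof of Proposition 1.* In both examples $\mathcal M=d$, so $r=1$. The labels are uniform on $\{-b,b\}$ and independent of the entries. The loss is $|\widetilde G-\operatorname{clip}(z)|$, where the prediction $z$ is clipped to $[-b,b]$. Thus $\ell=1$, $\mathcal B=2b$, and every prediction has expected loss exactly $b$. In particular $\mathrm l(Z)=b$ for all $Z$, and the zero matrix is a Bayes predictor of the required form.

**(i)** Let $N\to\infty$, $b=\lceil\log^3N\rceil$, $m=n=d=bN$ and $P=I/d$. Then $\mathbf x^*=\mathbf y^*=\mathcal P^*=\kappa_1=\kappa_2=\kappa_*=1$. The matrices $X$ and $Y$ are orthogonal, so $\mathcal F$ is the nuclear norm ball of radius $d$.

Let $Z$ be the diagonal matrix which holds, at each sampled entry, the first label seen there, and is zero elsewhere. Then $\|Z\|_*\le Nb=d$. Sample $o$ incurs a loss only if it repeats an earlier entry, which has probability at most $(o-1)/d$. Hence $\mathbb E\,\widehat{\mathrm l}(Z)\le1$, and by Markov's inequality $\mathrm{GAP}\ge b/2$ with probability at least $1-2/b$.

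The first two terms of (1) are $O(b/\sqrt N+\sqrt b\log d)=o(b)$. The last two are below $1$ for all sufficiently large $M$.

**(ii)** Let $k\to\infty$ through the integers, and set $d=k^9$ and $N=k^{10}$. Take $P$ block diagonal with $d$ constant blocks:

- $k^5$ *wide* blocks of size $k^4\times k^6$, with entries $c/k^5$;
- $d-k^5$ *square* blocks of size $k^4\times k^4$, with entries $c/k^4$.

Here $c$ normalizes the total mass, and it is the nonzero singular value of every block. We have $m=k^{13}\le n$ and $n\sim m\sim1/c$. Moreover $\kappa_*=\kappa_2=1$, $\kappa_1\sim k$, $\Gamma\sim d$, and $\mathbf x^*,\mathbf y^*,\mathcal P^*\to1$. The wide blocks contain exactly $d$ rows, which we call wide rows.

Take $M=\lceil M_0\rceil$, $s=cM\sim940\log m$ and $b=k^6/(2s)$. The right side of (1), with or without the third term of (2), is $O(k\sqrt{\log k})$. We show that $\mathrm{GAP}$ is at least of order $k^2/\log k$. All assertions about the samples below hold with probability tending to one.

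*The estimated subspaces.* Let $C=M\mathcal H$ be the matrix of counts. By the Chernoff bound and a union bound, every row and column of a square block of $C$ has sum at most $2s$. These blocks therefore have spectral norm at most $2s$. Likewise, every wide row has sum between $ks/2$ and $2ks$.

Call a column of a wide block *private* to row $i$ if its only nonzero count is in row $i$. Condition on the row indices of the unlabeled samples, and fix a wide row with $a$ samples. Reveal the columns of all other samples, and then reveal these $a$ columns one at a time. At each step, the probability of hitting an occupied column is at most $k^4\cdot2ks/k^6=2s/k$. The probability that at least half of the steps do so is at most $2^a(2s/k)^{a/2}=o(1/d)$. So every wide row has at least $ks/4$ private columns.

The submatrix $C_W$ formed by the wide rows therefore satisfies $C_WC_W^\top\succeq(ks/4)I\succ4s^2I$. Since $C$ is block diagonal, its top $d$ singular vectors are those of $C_W$. Consequently, $\mathcal F$ contains every matrix of nuclear norm at most $m$ which is supported on the wide rows and whose rows are multiples of rows of $C_W$.

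*An overfitting predictor.* Call a labeled sample *useful* if its column is private to some row. A labeled sample is useful and lies in a given wide row with probability at least $k^4\cdot(ks/4)\cdot c/k^5=cs/4$. So the expected number of rows containing a useful sample is at least $d(1-e^{-Ncs/4})\sim k^6s/4$. Changing one sample changes this number by at most one. By McDiarmid's inequality, it is at least $k^6$.

Without looking at the labels, choose $k^6$ useful samples in distinct rows. Suppose a chosen sample lies at $(i,j)$ and has label $g$, and that column $j$ is private to row $i'$. Set row $i$ of $Z$ equal to $g\,C_{i',\cdot}/C_{i',j}$. Set all remaining rows to zero. Then $\|Z\|_*\le k^6\cdot b\cdot2ks=m$, so $Z\in\mathcal F$.

The chosen samples have zero loss. Given all the entries and the chosen labels, the other losses are independent, lie in $[0,2b]$ and have mean $b$. Hence $\mathrm l(Z)-\widehat{\mathrm l}(Z)$ has conditional mean $bk^{-4}$ and conditional standard deviation at most $bk^{-5}$. By Chebyshev's inequality,
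$$\mathrm{GAP}\ge\tfrac12bk^{-4}=\frac{k^2}{4s}.\qquad\square$$

**Remark.** The examples correspond to two steps in the appendix of LSH. The last step of their main proof absorbs a term of order $d\sqrt r/N$ into one of order $\sqrt{dr/N}$, which fails in (i). Their Lemma 1 bounds the largest marginal by $\mathcal P^*\|P\|$, which fails in (ii).

## D Classic Results Used in the Proofs

**Proposition 2 (Matrix Bernstein inequality; Tropp 2015, Theorem 6.1.1).** *Let $\bar S$ be the average of $K$ independent copies of a random $d_1\times d_2$ matrix $S$. Suppose that $\mathbb ES=0$, that $\|S\|\le R$ almost surely, and that $\max(\|\mathbb ESS^\top\|,\|\mathbb ES^\top S\|)\le v$. Then, for all $t>0$,*
$$\mathbb P(\|\bar S\|\ge t)\le(d_1+d_2)\exp\Big(\frac{-Kt^2}{2v+2Rt/3}\Big),$$
*and*
$$\mathbb E\|\bar S\|\le\sqrt{\frac{2v\log(d_1+d_2)}K}+\frac{R\log(d_1+d_2)}{3K}.$$

**Proposition 3 (Rademacher bound with contraction; Mohri et al. 2018, Theorem 3.3 and Lemma 5.7).** *Let $z,z_1,\dots,z_N$ be i.i.d., and let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs. Let $\mathcal G$ be a class of real functions. Suppose that each map $\phi(z,\cdot):\mathbb R\to[0,\mathcal B]$ is $\ell$-Lipschitz. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*
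$$\mathbb E\,\phi(z,g(z))-\frac1N\sum_{o=1}^N\phi(z_o,g(z_o))\le2\ell\;\mathbb E\sup_{h\in\mathcal G}\frac1N\sum_{o=1}^N\varepsilon_oh(z_o)+\mathcal B\sqrt{\frac{\log(1/\delta)}{2N}}.$$
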